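# Differentiable Plug-and-Play Particle Filtering with Polylogarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method with automatically differentiated particle filters is known to converge linearly to a neighborhood of the maximum likelihood estimate when the number of particles is large. For $T$ observations and a log-likelihood gap $\epsilon$, this takes order $T/\epsilon$ particles, and so order $T^2/\epsilon$ simulator calls per step. Under strong mixing and a stability condition on the simulator, we show that $O(\epsilon^{-1}T\log^6(T/\epsilon))$ simulator calls suffice for the entire optimization, with only polylogarithmically many particles in each filter. The method differentiates a fixed linear combination of ordinary particle log-likelihoods and corrects the Hessian by a between-filter covariance. It converges linearly from any starting point and has a linear-quadratic local rate. A variant attains nearly linear cost for simulators that cannot be differentiated. We also show that no fixed linear combination works with fewer than logarithmically many particles.

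**Keywords and phrases:** Automatic differentiation, Newton's method, Richardson extrapolation, sequential Monte Carlo.

## 1. Introduction

The bootstrap particle filter uses a simulator for the latent dynamics of a partially observed Markov process (POMP), but never the transition density. Tan [20] showed that this plug-and-play property survives automatic differentiation (AD). Theorem 7 of that work gives a finite-particle guarantee for the resulting Newton method. If the negative log-likelihood is strongly convex and the number of particles $J$ is large enough, the optimality gap shrinks geometrically until Monte Carlo error takes over.

**The issue:** The required $J$ is large. With $T$ observations the curvature has order $T$, so a gap of $\epsilon$ calls for a gradient error of order $\sqrt{\epsilon T}$. A single filter needs order $T/\epsilon$ particles for this, even when the latent states are independent (Proposition 11). Averaging smaller filters leaves a bias of order $T/J$. Small filters also give poor Hessians, because their ancestral lines coalesce.

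**The approach:** We let the lines coalesce and study the law of one surviving line. We show that its expected score per observation is close to a polynomial in $1/J$, uniformly in $T$. Extrapolating to $1/J=0$ then makes the bias exponentially small in the degree. The curvature lost to coalescence is recovered from the covariance of the gradients across filters.

### 1.1. Previous Literature

Poyiadjis et al. [17] studied the ancestral estimates of the score and Hessian, and showed that the score estimate has asymptotic variance of order at least $T^2/J$. Ścibior and Wood [19] obtained these estimates by AD.

The closest result to ours is Theorem 2 of Tan et al. [21], which extends the guarantee of [20] to a whole run with spectrally clipped curvature matrices. Each step still uses one filter. The gradient bound in their supplement is proportional to $J^{-1/2}$ times the oscillation of the path score, which is typically of order $T$.

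Backward sampling scales better with $T$ [1, 9, 14], but evaluates transition densities. Fixed-lag smoothing [13] and discounting [21] reduce variance but do not address the bias of order $T/J$. Coupled conditional filters [7] are unbiased, though without transition densities their particle count must grow with $T$. The density-free smoother of Dau and Chopin [3] requires simulations that can be made to meet exactly, and does not provide the score. We know of no earlier finite-particle guarantee of nearly linear cost for plug-and-play likelihood maximization.

Several of our tools are borrowed. Polynomial expansions of unnormalized particle moments are due to Del Moral et al. [4]. Extrapolation in the sample size was used by Nowozin [12] for importance sampling and by Chassagneux et al. [2] for mean-field diffusions on a fixed time interval. Our choice of nodes follows the idea of well-conditioned extrapolation in Low et al. [11]. We use the forgetting theorem of Karjalainen et al. [8], and our deterministic Newton analysis is of the kind in [18]. The parameter perturbations of Section 6 come from iterated filtering [6] and Doucet et al. [5].

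### 1.2. Our Contributions

We (1) construct a gradient with bias $O(Te^{-k})$ and variance $O(T)$ from $O(k^4\log 2k)$ particles, and a Hessian whose relative error is bounded independently of $T$, (2) prove convergence of Newton steps at nearly linear total cost (Theorem 9), (3) extend the linear convergence to non-differentiable simulators (Theorem 10), and (4) give lower bounds on the number of particles.

## 2. Background

### 2.1. Partially Observed Markov Processes

Let $X_0=x_0$ and $X_t=F_t(\theta,X_{t-1},U_t)$, where the $U_t$ are independent with laws free of $\theta$. States and noises take values in Polish spaces. The observations $y^*_{1:T}$ are fixed and arbitrary. Write
$$w_t(\theta,x)=p(y_t^*\mid x,\theta),\qquad \ell(\theta)=\log\mathbb E\prod_{t=1}^Tw_t(\theta,X_t),\qquad f=-\ell .$$
The parameter set $\Theta\subseteq\mathbb R^p$ is closed and convex, and Assumptions 1 and 2 are imposed uniformly on an open set containing it. Norms are Euclidean for vectors and Frobenius for matrices. We often suppress $\theta$.

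**Assumption 1** (Strong Mixing). There are $\kappa>1$ and a reference probability measure with respect to which $F_t(\theta,x,U_t)$ has a density $m_t(x,\cdot)$, such that for all $t,x,x'$,
$$\kappa^{-1}\le m_t(x,x')\le\kappa,\qquad 0<w_t(x)\le\kappa\, w_t(x').$$

Put $Z_t=(X_{t-1},U_t)$. A *path* is a sequence $Z_{1:T}$ that obeys the simulator recursion.

**Definition 1** (Fading Sequence). Vector- or matrix-valued functions $\phi_t(Z_{1:t})$ are $(G,\rho)$-*fading*, with $0<\rho<1$, if for each $0\le h<t$ there is a measurable function $\phi_{t,h}$ of $Z_{t-h+1:t}$ such that $\|\phi_t-\phi_{t,h}\|\le G\rho^h$ on every path. Here $\phi_{t,0}$ is constant. For $h\ge t$ we set $\phi_{t,h}=\phi_t$.

**Assumption 2** (Stable Simulator). For fixed noise, $\theta\mapsto\log w_t(\theta,X_t(\theta,U_{1:t}))$ is twice continuously differentiable. Its gradients $s_t$ and its Hessians $a_t$ are $(G,\rho)$-fading sequences.

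**Remark:** Assumption 2 holds if $F_t$ and $\log w_t$ have uniformly bounded, continuous first and second derivatives in $(\theta,x)$, and $\partial_xF_t$ has operator norm at most $\rho_0<1$. Indeed, $\dot X_t=\partial_\theta F_t+\partial_xF_t\,\dot X_{t-1}$, and the second derivative obeys the same recursion with a forcing term quadratic in $\dot X_{t-1}$. Restarting both recursions from zero at time $t-h$ changes them by $O((1+h)\rho_0^h)$. One simulator meeting both assumptions is inversion sampling of $m_t(x,x')=1+\theta(2x-1)(2x'-1)$ on $[0,1]$, for $|\theta|\le1/2$.

Below, $C$ and $c$ are positive constants that depend only on $\kappa,G,\rho$ and may change from line to line.

### 2.2. The Differentiable Particle Filter

Let $\pi$ be the law of the path given the data, and put $S=\sum_ts_t$ and $A=\sum_ta_t$. Differentiating under the expectation gives the identities of Fisher and Louis [10],
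$$\nabla\ell=\pi(S),\qquad \nabla^2\ell=\pi(A)+\operatorname{Cov}_\pi(S).\tag{1}$$

Run the bootstrap filter with $J\ge2$ particles and multinomial resampling at every step. Let $\hat\pi_J$ be the empirical measure of the $J$ ancestral paths at time $T$, with normalized weights proportional to $w_T$. The AD derivatives of [19, 20] are
$$\nabla\hat\ell_J=\hat\pi_J(S),\qquad \nabla^2\hat\ell_J=\hat\pi_J(A)+\operatorname{Cov}_{\hat\pi_J}(S).\tag{2}$$
We take (2) as their definition. They use $JT$ simulator calls and no evaluation of $m_t$.

### 2.3. Forgetting and Concentration Inequalities

We use three known results.

**Forgetting** [8, Theorem 3.1 and Lemma 2.2]. Let $\xi_t=(\xi_t^1,\dots,\xi_t^J)$ be the prediction particles. Under Assumption 1, every $h$-step kernel of the Markov chain $(\xi_t)$ has Dobrushin coefficient at most $Ce^{-ch/\log J}$. Exact prediction distributions with different initializations are within $Ce^{-ch}$ in total variation after $h$ steps.

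**Bounded martingales** [15, Theorem 3.5]. Let $Y$ be a sum of martingale differences in a Hilbert space, with norms bounded by constants whose squares sum to $v$. Then $\mathbb P(\|Y\|\ge x)\le2e^{-x^2/2v}$. Integrating the tail gives
$$\mathbb E\exp(\|Y\|^2/6v)\le2.\tag{3}$$

**Bernstein's inequality** [16]. If $Y_1,\dots,Y_R$ are i.i.d. and centered in a Hilbert space, with $\mathbb E\|Y_1\|^q\le q!\,b^q/2$ for all integers $q\ge2$, then
$$\mathbb P\Big(\Big\|\frac1R\sum_rY_r\Big\|\ge x\Big)\le2\exp\Big(-\frac{Rx^2}{2b^2+2bx}\Big).\tag{4}$$

## 3. An Extrapolated Differentiable Particle Filter

For integers $k\ge1$ and $N\ge 8k^4$, define
$$J_i=\Big\lceil\frac N{(2i-1)^2}\Big\rceil,\qquad \nu_i=\prod_{j\le k,\ j\ne i}\frac{J_i}{J_i-J_j},\qquad i=1,\dots,k.$$
The $\nu_i$ are Lagrange weights. For every polynomial $P$ of degree less than $k$,
$$\sum_i\nu_iP(1/J_i)=P(0).\tag{5}$$

**Algorithm 1: Extrapolated Newton's Method**

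**Input:** Order $k$, largest filter size $N$, replicates $R$, iterations $M$, step sizes $\eta_n$, starting point $\theta_0\in\Theta$.

**For** $n=0,\dots,M-1$:

1. At $\theta_n$, with fresh randomness, run $R$ independent filters of each size $J_1=N,J_2,\dots,J_k$.
2. Let $D_r=\nabla\hat\ell_N^{(r)}$, with average $\bar D$, and set
$$g_n=-\frac1R\sum_{r=1}^R\sum_{i=1}^k\nu_i\nabla\hat\ell^{(r)}_{J_i},\qquad H_n=-\frac1R\sum_{r=1}^R\Big[\nabla^2\hat\ell_N^{(r)}+(D_r-\bar D)(D_r-\bar D)^\top\Big].$$
3. If $H_n$ is not positive definite, set $\theta_{n+1}=\theta_n$. Otherwise set
$$\theta_{n+1}=\arg\min_{\theta\in\Theta}\Big\{g_n^\top(\theta-\theta_n)+\frac1{2\eta_n}(\theta-\theta_n)^\top H_n(\theta-\theta_n)\Big\}.$$

When the constraint is inactive, the update is $\theta_n-\eta_nH_n^{-1}g_n$. The next lemma shows that raising the order costs only a bounded factor in variance and in work, relative to the largest filter.

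**Lemma 1** (Size of the Weights). *Let $\bar\nu_i=\prod_{j\le k,\,j\ne i}\{1-(2i-1)^2/(2j-1)^2\}^{-1}$ be the weights without rounding. Then*
$$|\bar\nu_i|\le\frac4{\pi(2i-1)},\qquad |\nu_i|\le\frac4{2i-1},\qquad \sum_i\nu_i^2\le20,\qquad \sum_iJ_i\le\frac32N.$$

*Proof.* Including the factors with $j>k$ increases $|\bar\nu_i|$. Since $\cos(\pi x/2)=\prod_{j\ge1}\{1-x^2/(2j-1)^2\}$, the resulting infinite product has modulus $4/\{\pi(2i-1)\}$.

The unrounded sizes $N/(2i-1)^2$ are at least $k^2$, and any two differ by at least $N/(2k^3)\ge2k$. So the $J_i$ are distinct, and
$$|\nu_i|\le|\bar\nu_i|\,(1+k^{-2})^{k-1}\Big(1-\frac1{2k}\Big)^{-(k-1)}\le2e^{1/4}|\bar\nu_i|\le\frac{4}{2i-1}.$$
The last two claims follow from $\sum_{i\ge1}(2i-1)^{-2}=\pi^2/8$ and $k\le N/8$. □

## 4. Properties of a Surviving Ancestral Line

This section uses only Assumption 1 and a fading sequence $(\phi_t)$. Subtracting the constants $\phi_{t,0}$ changes none of the errors we study. After doing so, and projecting $\phi_{t,h}$ onto a ball, we may assume $\|\phi_t\|,\|\phi_{t,h}\|\le G$.

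Draw one path $Z^*_{1:T}$ from $\hat\pi_J$, with states $X^*_t$ and noises $U_t^*$, and write $\phi_t^*=\phi_t(Z^*_{1:t})$. Its unconditional law is $\pi_J=\mathbb E\hat\pi_J$. Put $\pi_\infty=\pi$.

### 4.1. Backward Structure

The following representation is standard; see [3, Section 2.4].

**Lemma 2** (Backward Chain). *Given $\xi_{1:T}$, the sequence $X_T^*,\dots,X_1^*$ is a Markov chain that moves from $X_t^*$ to $\xi^j_{t-1}$ with probability proportional to $w_{t-1}(\xi_{t-1}^j)m_t(\xi_{t-1}^j,X_t^*)$. Given these states as well, the $U_t^*$ are independent, each having the simulator's conditional law of $U_t$ given $(X_{t-1},X_t)=(X^*_{t-1},X^*_t)$. Two copies of the backward chain can be coupled to merge with probability at least $\kappa^{-2}$ at each step. The same holds under $\pi$, with exact filtering distributions in place of weighted particles.*

*Proof.* Given the past, the triples (ancestor, noise, position) at time $t$ are i.i.d., with a law depending only on $\xi_{t-1}$. Given all positions, the pairs (ancestor, noise) are therefore independent across particles and times, and Bayes' rule gives their laws. Each backward kernel dominates $\kappa^{-2}$ times the filtering distribution at time $t-1$, which yields the coupling. The argument for $\pi$ is the same application of Bayes' rule. □

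We record two consequences. First, any function of $Z_{s+1:t}$ can be replaced by a function of $X_{s:t}$ by integrating out the noises. The replacement is the same for every $J\le\infty$, and it preserves expectations, also conditionally on $\xi_{1:T}$. We write $\bar\phi_{t,h}$ for the replacement of $\phi_{t,h}$.

Second, let $\alpha=1-\kappa^{-2}$. For $t\le v<T$ there is a function $\psi$ of $\xi_{1:v}$, with $\|\psi\|\le G$, such that
$$\big\|\mathbb E[\phi_t^*\mid\xi_{1:T},Z^*_{v+1:T}]-\psi(\xi_{1:v})\big\|\le2G\alpha^{v-t}.\tag{6}$$
To see this, let $\psi$ be the expectation for the backward chain started at $\xi_v^1$, and couple. Under $\pi$, (6) holds with the particles omitted and $\psi$ constant.

### 4.2. Dependence on a Short Window

For a window $W=[t_0,t_1]$ and a law $\mu$, start a filter at time $t_0$ from $J$ independent draws from $\mu$ and stop it at time $t_1$. Let $\pi_J^{W,\mu}$ be the law of the states on its selected line, and $\pi_\infty^{W,\mu}$ the exact counterpart. Define
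$$\beta_t(x)=\mathbb E\Big[\prod_{s=t}^{t_1}w_s(X_s)\Bigm| X_t=x\Big].$$
Assumption 1 gives $\sup\beta_t/\inf\beta_t\le B:=\kappa^3$. Put $\tau_J=\log J$ for finite $J$, and $\tau_\infty=1$.

**Lemma 3** (Locality). *Let $2\le J\le\infty$, and let $\chi$ be a function of $x_{s:t}$ with $\|\chi\|\le1$. If $W=[t_0,t_1]$ and $W'=[t_0',t_1']$ contain $[s,t]$, then*
$$\|\pi_J^{W,\mu}\chi-\pi_J^{W',\mu'}\chi\|\le Ce^{-c(s-\max(t_0,t_0'))/\tau_J}+Ce^{-c(\min(t_1,t_1')-t)}.$$
*The first term is absent if $(t_0,\mu)=(t_0',\mu')$, and the second is absent if $t_1=t_1'$.*

*Proof.* We change one end at a time. If the starts agree, build both filters from the same particles. Their backward chains have the same kernels from time $\min(t_1,t_1')$ down, so Lemma 2 gives the second term.

If the ends agree and $J<\infty$, both quantities have the form $\mathbb E\Psi(\xi_s)$ for one function $\Psi$ with $\|\Psi\|\le1$. Forgetting gives the first term. If $J=\infty$, both have the form $\mu_s(\beta_s\Psi)/\mu_s(\beta_s)$, where $\mu_s$ is the respective prediction distribution at time $s$. This ratio is $C$-Lipschitz in $\mu_s$ for total variation, so forgetting applies again. □

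### 4.3. Dependence on the Number of Particles

The moment identity in the next proof is from [4]. We bound it on a complex disc, which controls the normalized estimate at all orders with explicit constants.

**Lemma 4** (Polynomial Approximation). *Let $W$ contain $n$ times, let $\chi$ be a function of the states in $W$ with $\|\chi\|\le1$, and let $k\ge1$. There is a polynomial $P$ of degree less than $k$, with $P(0)=\pi_\infty^{W,\mu}\chi$, such that*
$$\|\pi_J^{W,\mu}\chi-P(1/J)\|\le3\Big(\frac{60Bnk}J\Big)^k\qquad\text{for all }J\ge4Bnk.$$
*In particular, $\|\pi_J^{W,\mu}\chi-\pi_\infty^{W,\mu}\chi\|\le Cn/J$ for every $J$.*

*Proof.* Relabel $W=[1,n]$. Let $\hat\mu_t$ be the unweighted empirical measure of the $J$ state histories at time $t$, and set
$$\hat\gamma_t=\hat\mu_t\prod_{s<t}\hat\mu_s(w_s),\qquad \hat L=\frac{\hat\gamma_n(w_n)}{\mu(\beta_1)},\qquad \hat\chi=\frac{\hat\gamma_n(w_n\chi)}{\hat\gamma_n(w_n)}.$$
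Then $\mathbb E\hat\chi=\pi_J^{W,\mu}\chi$. Let $Q_t$ be the kernel that multiplies by $w_{t-1}$ and extends a history by one transition, so that $Q_t\beta_t=\beta_{t-1}$.

*Step 1: the moments are polynomials.* Fix $q\ge1$. For a partition $I$ of $\{1,\dots,q\}$ into $|I|$ blocks, let $E_I$ act on functions of $q$ histories by replacing each argument with the first argument in its block. Define
$$\mathcal D_z=\sum_Ip_I(z)E_I,\qquad p_I(z)=z^{q-|I|}\prod_{i=1}^{|I|-1}(1-iz).$$
The number $p_I(1/J)$ is the fraction of tuples in $\{1,\dots,J\}^q$ whose pattern of equal entries is $I$. Given the past, the histories at time $t$ are i.i.d. with law $\hat\mu_{t-1}Q_t/\hat\mu_{t-1}(w_{t-1})$. Hence
$$\mathbb E[\hat\gamma_t^{\otimes q}\mid\text{past}]=\hat\gamma_{t-1}^{\otimes q}Q_t^{\otimes q}\mathcal D_{1/J}.$$
Iterating gives $\mathbb E[\hat L^q\hat\chi]=P_q(1/J)$, where
$$P_q(z)=\mu(\beta_1)^{-q}\,\mu^{\otimes q}\mathcal D_zQ_2^{\otimes q}\mathcal D_z\cdots Q_n^{\otimes q}\mathcal D_z\big(w_n\chi\otimes w_n^{\otimes(q-1)}\big).$$
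Since $\mathcal D_0$ is the identity, $P_q(0)=\pi_\infty^{W,\mu}\chi$.

*Step 2: a bound for complex $z$.* We have $E_I\beta_t^{\otimes q}\le B^{q-|I|}\beta_t^{\otimes q}$. When a partition is built one element at a time, element $i+1$ either opens a block or joins one of at most $i$ blocks. Therefore
$$\sum_I|p_I(z)|B^{q-|I|}\le\prod_{i=1}^{q-1}(1+i|z|)(1+iB|z|)\le e^{Bq^2|z|}.$$
Working backward from $\beta_n=w_n$ gives $\|P_q(z)\|\le e^{Bnq^2|z|}$. For $q\le2k$, this is at most $e^{2k}$ on the disc $|z|\le z_0:=1/(2Bnk)$.

*Step 3: normalization.* The binomial theorem gives
$$\mathbb E\hat\chi=\tilde P(1/J)+\mathbb E[\hat\chi(1-\hat L)^{2k}],\qquad \tilde P=\sum_{q=1}^{2k}(-1)^{q+1}\binom{2k}qP_q.$$
Step 1 with $\chi=1$ shows that $\mathbb E(1-\hat L)^{2k}=V(1/J)$ for a polynomial $V$. Both $\tilde P$ and $V$ are bounded by $(2e)^{2k}$ on the disc, and $\tilde P(0)=\pi_\infty^{W,\mu}\chi$.

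Now $\hat L-1$ is the sum of the $n$ increments of the martingale $\hat\gamma_t(\beta_t)/\mu(\beta_1)$, started at 1. Each increment is a bounded factor times a centered average of $J$ conditionally i.i.d. bounded variables. So $V(1/J)=O(J^{-k})$ as $J\to\infty$ with $n,k$ fixed, and $V$ has a zero of order at least $k$ at the origin. By the Schwarz lemma,
$$V(1/J)\le(2e)^{2k}(Jz_0)^{-k}\le(60Bnk/J)^k.$$
Let $P$ be the Taylor polynomial of $\tilde P$ of degree $k-1$. For $1/J\le z_0/2$, Cauchy's estimates give $\|\tilde P(1/J)-P(1/J)\|\le2(2e)^{2k}(Jz_0)^{-k}$. Adding the two errors proves the first claim.

The second claim is the case $k=1$, and is trivial when $J<4Bn$. □

### 4.4. Variance Dependence on Horizon

**Lemma 5** (Influence of Earlier Particles). *For $2\le J<\infty$ and $d=t-v\ge1$, the variable $\mathbb E[\phi_t^*\mid\xi_{1:v}]$ lies within*
$$\varepsilon_J(d)=C\min\{e^{-cd/\log J},\ e^{-cd}+d/J\}$$
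*of a constant. Moreover, $\sum_{d\ge1}\varepsilon_J(d)\le C$ uniformly in $J$.*

*Proof.* Put $h=\lfloor d/2\rfloor$. Given $\xi_{1:v}$, the later particles form a filter on $W=[v+1,T]$ with a random initial law $\mu$. The conditional expectation is thus within $G\rho^h$ of $\pi_J^{W,\mu}\bar\phi_{t,h}$. Replacing $\mu$ by a fixed law and applying Lemma 3 gives the first bound.

For the second, make three replacements in turn. Shorten $W$ to $[v+1,\min(t+d,T)]$, then replace $J$ by $\infty$, then replace $\mu$ by a fixed law. By Lemmas 3 and 4, these cost $Ce^{-cd}$, $Cd/J$ and $Ce^{-cd}$.

To sum, use the second bound for $d\le\lceil c^{-1}\log^2J\rceil$ and the first thereafter. The total is at most $C(1+J^{-1}\log^4J)\le C$. □

**Lemma 6** (Bounded Increments). *Let $\Phi^*=\sum_t\phi_t^*$. For every $2\le J<\infty$, $\Phi^*-\mathbb E\Phi^*$ is a sum of $2T+1$ martingale differences, each of norm at most $C$.*

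*Proof.* Reveal $\xi_1,\dots,\xi_T$, then $X_T^*$, then $Z_T^*,\dots,Z_1^*$.

Consider the increment at $\xi_v$. A term with $t>v$ contributes at most $2\varepsilon_J(t-v)$, by Lemma 5. A term with $t<v$ contributes at most $4G\alpha^{v-1-t}$, by (6) applied at time $v-1$. The term $t=v$ contributes at most $2G$. These bounds sum to at most $C$.

For the increment at $Z_v^*$, take two conditionally independent draws of $Z_v^*$ and continue them backward with the coupling of Lemma 2. Once the states merge, use the same states and noises in both copies. The two paths agree outside an interval $[v-\tau,v]$, where $\tau$ has conditional mean at most $\kappa^2$. Terms before this interval coincide, and a term with $t>v$ differs by at most $2G\rho^{t-v}$. The increment is therefore at most $2G(\kappa^2+1)+2G/(1-\rho)$. The same coupling handles $X_T^*$. □

## 5. Finite-Particle Analysis of Newton Steps

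### 5.1. Bounding the Gradient

**Lemma 7** (Bias and Concentration of the Gradient). *Suppose Assumption 1 holds. Let $(\phi_t)$ be fading, $\Phi=\sum_t\phi_t$, and $\hat\Phi=R^{-1}\sum_{r,i}\nu_i\hat\pi^{(r)}_{J_i}(\Phi)$. With probability at least $1-\delta$,*
$$\|\hat\Phi-\mathbb E\hat\Phi\|\le C\sqrt{T\log(2/\delta)/R}.\tag{7}$$
*There is $C_0=C_0(\kappa,G,\rho)$ such that, if $N\ge C_0k^4\log N$, then*
$$\|\mathbb E\hat\Phi-\pi(\Phi)\|\le CTe^{-k}.\tag{8}$$

For $\phi_t=s_t$ we have $\hat\Phi=-g_n$ and $\pi(\Phi)=-\nabla f(\theta_n)$.

*Proof.* Select one line from each filter, and let $Y=R^{-1}\sum_{r,i}\nu_i(\Phi^*_{r,i}-\mathbb E\Phi^*_{r,i})$. Concatenating the martingales of Lemma 6 and using Lemma 1 shows that (3) holds with $v=CT/R$. Since $\hat\Phi-\mathbb E\hat\Phi$ is the conditional expectation of $Y$ given the filters, it also satisfies (3), by Jensen's inequality. Markov's inequality gives (7).

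For the bias, fix $t$ and take $h=\lceil C_1k\log N\rceil$. Let $W=[t-2h,t+h]\cap[1,T]$, and let $\mu$ be the exact prediction distribution at its left end. If $C_1$ is large enough, Definition 1 and Lemma 3 give
$$\|\pi_J\phi_t-\pi_J^{W,\mu}\bar\phi_{t,h}\|\le Ce^{-2k},\qquad J\in\{2,\dots,N\}\cup\{\infty\}.$$
The window has $n\le3h+1$ times, and $J_i\ge N/(4k^2)$. For large enough $C_0$ we therefore have $60Bnk/J_i\le e^{-2}$ for all $i$. Lemma 4 then supplies one polynomial $P$, of degree less than $k$, with
$$\|P(0)-\pi\phi_t\|\le Ce^{-2k},\qquad \|P(1/J_i)-\pi_{J_i}\phi_t\|\le Ce^{-2k}\quad(i\le k).$$
By (5) and $\sum_i|\nu_i|\le4k$,
$$\Big\|\sum_i\nu_i\pi_{J_i}\phi_t-\pi\phi_t\Big\|\le Cke^{-2k}\le Ce^{-k}.$$
Summing over $t$ proves (8). □

**Remark:** The proof gives variance $O(T/R)$ at every filter size. This is consistent with the $T^2/J$ rate of [17], which sends $J\to\infty$ first.

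### 5.2. Bounding the Hessian

**Lemma 8** (Accuracy of the Corrected Hessian). *Suppose Assumptions 1 and 2 hold and $R\ge\log(6/\delta)$. Let $H$ be the matrix that Algorithm 1 computes at $\theta$. With probability at least $1-\delta$,*
$$\|H-\nabla^2f(\theta)\|\le CT\left(\frac{\log^4N}N+\sqrt{\frac{\log(6/\delta)}R}\right).$$

*Proof.* Let $\tilde\pi=R^{-1}\sum_r\hat\pi_N^{(r)}$ and $\bar S=S-\pi_N(S)$. By (2) and the law of total covariance,
$$-H=\tilde\pi(A)+\operatorname{Cov}_{\tilde\pi}(S)=\tilde\pi(A)+\tilde\pi(\bar S\bar S^\top)-\tilde\pi(\bar S)\tilde\pi(\bar S)^\top.$$

We first bound the fluctuations. By (7) with $k=1$, each of $\|\tilde\pi A-\pi_NA\|$ and $\|\tilde\pi\bar S\|$ is at most $C\sqrt{T\log(6/\delta)/R}$, except with probability $\delta/3$. Lemma 6 and (3) give $\pi_N(\|\bar S\|^{2q})\le q!(CT)^q$. By Jensen's inequality, the centered matrices $\hat\pi_N^{(r)}(\bar S\bar S^\top)-\operatorname{Cov}_{\pi_N}(S)$ meet the hypothesis of (4) with $b=CT$. So with probability at least $1-\delta$,
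$$\|H+\pi_N(A)+\operatorname{Cov}_{\pi_N}(S)\|\le CT\sqrt{\log(6/\delta)/R}.$$

It remains to compare $\pi_N$ with $\pi$. We claim that, for $t'<t$ and $J\in\{N,\infty\}$,
$$\|\operatorname{Cov}_{\pi_J}(s_{t'},s_t)\|\le Ce^{-c(t-t')/\tau_J}.\tag{9}$$
Let $v=\lfloor(t'+t)/2\rfloor$, and take $\psi$ from (6) for $s_{t'}$. The variable $s_t^*$ is within $G\rho^{t-v}$ of a function of $Z^*_{v+1:T}$. So by (6), replacing $s_{t'}^*$ by $\psi(\xi_{1:v})$ changes the covariance by at most $C(\alpha^{v-t'}+\rho^{t-v})$. The remaining covariance vanishes if $J=\infty$, and is at most $C\varepsilon_N(t-v)$ by Lemma 5 if $J=N$. This proves (9).

Take $h=\lceil C_1\log^2N\rceil$ with $C_1$ large. By (9), the pairs with $|t-t'|>h$ contribute at most $CT\log N/N$ to either covariance of $S$.

For $|t-t'|\le h$, consider $a_t$, $s_t$ and $s_{t'}s_t^\top$. Truncate each factor at depth $h$, integrate out the noises, and pass to a window extending $h$ further steps on each side, within $[1,T]$. By Lemma 3 this changes the expectation by at most $C/N$ under either law. The window has at most $4h+1$ times, so Lemma 4 shows that the expectations under $\pi_N$ and $\pi$ differ by at most $Ch/N$. There are at most $CTh$ such terms, for a total of $CTh^2/N$. Comparing with (1) finishes the proof. □

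### 5.3. Convergence Analysis

As in [20, 21], we assume strong convexity and smoothness. We display the natural scaling in $T$:
$$\gamma TI\preceq\nabla^2f(\theta)\preceq\Gamma TI\qquad(\theta\in\Theta).\tag{10}$$
Let $\theta^*$ minimize $f$ on $\Theta$, and put $\Delta_n=f(\theta_n)-f(\theta^*)$ and $\lambda=\gamma^2/(12\Gamma^2)$.

**Theorem 9** (Convergence of Extrapolated Newton Steps). *Suppose Assumptions 1 and 2 and (10) hold. There is a constant $K$, depending only on $\kappa,G,\rho,\gamma,\Gamma$, with the following property. Let $\epsilon,\delta\in(0,1)$ and $\zeta\in(0,1/2]$, and run Algorithm 1 with $N\ge3$ and*
$$k\ge\log\frac{KT}\epsilon,\qquad N\ge K\Big(k^4\log N+\frac{\log^4N}\zeta\Big),\qquad R\ge K\Big(\frac1\epsilon+\frac1{\zeta^2}\Big)\log\frac{12M}\delta.$$
*With probability at least $1-\delta$, every $H_n$ is positive definite and the following hold for all $n<M$.*

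*(a) If $\eta_n=\gamma/(4\Gamma)$, then*
$$\Delta_{n+1}-\epsilon\le(1-\lambda)(\Delta_n-\epsilon).$$

*(b) If $\eta_n=1$ and $\nabla^2f$ is $LT$-Lipschitz, then*
$$\|\theta_{n+1}-\theta^*\|\le2\zeta\|\theta_n-\theta^*\|+\frac L\gamma\|\theta_n-\theta^*\|^2+\sqrt{\frac\epsilon{\gamma T}}.$$

*In particular, let $\Lambda=\log(3T/\epsilon)$ and suppose $\Delta_0=O(T)$. A gap of $2\epsilon$ is reached with probability at least $1-\delta$, using filters of size $O(\Lambda^4\log2\Lambda)$ and a total of*
$$O\big(\epsilon^{-1}T\,\Lambda^6\log(2/\delta)\big)$$
*simulator calls.*

*Proof.* Let $e_n=g_n-\nabla f(\theta_n)$. Apply Lemmas 7 and 8 conditionally on $\theta_n$, each with failure probability $\delta/(2M)$. If $K$ is large enough, then with probability at least $1-\delta$, for all $n<M$,
$$\|e_n\|^2\le\lambda\gamma T\epsilon,\qquad \|H_n-\nabla^2f(\theta_n)\|\le\zeta\gamma T.\tag{11}$$
In particular,
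$$\tfrac12\gamma TI\preceq H_n\preceq\tfrac32\Gamma TI.\tag{12}$$
We work on this event.

(a) Let $\mathcal Q(d)=g_n^\top d+d^\top H_nd/(2\eta_n)$ and $d_n=\theta_{n+1}-\theta_n$. By (12),
$$2\Gamma TI\preceq H_n/\eta_n\preceq\frac{\gamma T}{2\lambda}I.$$
Smoothness and Young's inequality give
$$\Delta_{n+1}-\Delta_n\le g_n^\top d_n+\Gamma T\|d_n\|^2+\frac{\|e_n\|^2}{2\Gamma T}\le\mathcal Q(d_n)+\frac{\|e_n\|^2}{2\Gamma T}.$$
Put $u=\theta^*-\theta_n$. The step $\lambda u$ is feasible, so minimality and strong convexity give
$$\mathcal Q(d_n)\le\mathcal Q(\lambda u)\le\lambda\Big(-\Delta_n-\frac{\gamma T}2\|u\|^2+\|e_n\|\|u\|+\frac{\gamma T}4\|u\|^2\Big)\le-\lambda\Delta_n+\frac{\lambda\|e_n\|^2}{\gamma T}.$$
Hence $\Delta_{n+1}\le(1-\lambda)\Delta_n+\|e_n\|^2/(\gamma T)\le(1-\lambda)\Delta_n+\lambda\epsilon$.

(b) Put $u_n=\theta_n-\theta^*$. The optimality conditions for $\theta_{n+1}$ and $\theta^*$ are
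$$\{g_n+H_n(u_{n+1}-u_n)\}^\top u_{n+1}\le0,\qquad \nabla f(\theta^*)^\top u_{n+1}\ge0.$$
Together they give
$$u_{n+1}^\top H_nu_{n+1}\le\{H_nu_n-\nabla f(\theta_n)+\nabla f(\theta^*)-e_n\}^\top u_{n+1}.$$
By (11), (12) and Taylor's theorem,
$$\tfrac12\gamma T\|u_{n+1}\|\le\zeta\gamma T\|u_n\|+\tfrac12LT\|u_n\|^2+\sqrt{\lambda\gamma T\epsilon}.$$
This proves (b), since $4\lambda\le1$.

For the last claim, use (a) with $\zeta=1/2$, $M=O(\Lambda)$ and $k=O(\Lambda)$. Then $N=O(\Lambda^4\log2\Lambda)$ is allowed. By Lemma 1, the run makes at most $\frac32NRTM$ simulator calls. □

**Remark:** The dimension $p$ enters only through the constants in the assumptions. Unlike [20], we assume nothing about the eigenvalues of the Hessians of individual particles.

## 6. Non-Reparametrizable Process Models

Discrete-state simulators generally cannot be differentiated, and chaotic ones violate Assumption 2. We now replace that assumption by smoothness of the densities, which the algorithm still never evaluates for the process model.

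**Assumption 3** (Analytic Densities). There is $\bar\sigma>0$ such that Assumption 1 holds within distance $\bar\sigma$ of $\Theta$. Moreover, for all $\theta\in\Theta$, all $t,x,x'$, and every signed coordinate vector $e$, the function
$$v_t(\sigma)=\frac{m_t(\theta+\sigma e;x,x')\,w_t(\theta+\sigma e,x')}{m_t(\theta;x,x')\,w_t(\theta,x')}$$
extends holomorphically to $|\sigma|<\bar\sigma$, with $|v_t|\le2$.

The Schwarz lemma gives $|v_t(\sigma)-1|\le3|\sigma|/\bar\sigma$. In this section, constants may also depend on $p$ and $\bar\sigma$.

Define a perturbed model by drawing independent $e_t$ uniformly from the $2p$ signed coordinate vectors, and simulating and weighting step $t$ at $\theta+\sigma e_t$. For real $|\sigma|\le\bar\sigma/6$, the chain $(X_t,e_t)$ satisfies Assumption 1 with constant $3\kappa^5$, and $\phi_t=e_t$ is fading. Let $\pi^\sigma$ be the law of its path given the data, and let $\hat\Phi(\sigma)$ be the estimate of $\sum_t\pi^\sigma(e_t)$ from Lemma 7. For a sufficiently small constant $c_1$, set
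$$\sigma_i=\frac{c_1(2i-1)}{k^2},\qquad g=-p\sum_{i=1}^k\bar\nu_i\frac{\hat\Phi(\sigma_i)}{\sigma_i}.\tag{13}$$

**Theorem 10** (Convergence with a Black-Box Simulator). *Suppose Assumption 3 and (10) hold. In Algorithm 1, use the gradient (13) and any symmetric matrices satisfying (12). There is $K=K(\kappa,\bar\sigma,p,\gamma,\Gamma)$ such that Theorem 9(a) holds with probability at least $1-\delta$ whenever $N\ge3$ and*
$$k\ge\log\frac{KT}\epsilon,\qquad N\ge Kk^4\log N,\qquad R\ge\frac{Kk^4}\epsilon\log\frac{2kM}\delta.$$
*If $\Delta_0=O(T)$, a gap of $2\epsilon$ costs $O(\epsilon^{-1}T\Lambda^{11}\log(2/\delta))$ simulator calls.*

*Proof.* Fix $t$, and let $h=\lceil C_1k\rceil$ and $W=[t-h,t+h]\cap[1,T]$. Start the perturbed model on $W$ by simulating its first step from $x_0$, and let $\psi_t(\sigma)$ be the posterior mean of $e_t$ on this window. For large $C_1$, Lemma 3 with $J=\infty$ gives
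$$\|\pi^\sigma(e_t)-\psi_t(\sigma)\|\le Ce^{-2k}\qquad(\sigma\text{ real},\ |\sigma|\le\bar\sigma/6).$$

Let $\mathbb E_0$ denote expectation under the unperturbed posterior on $W$, with the $e_s$ independent of the states. Then
$$\psi_t(\sigma)=\frac{\mathbb E_0\big[e_t\prod_{s\in W}v_s(\sigma)\big]}{\mathbb E_0\big[\prod_{s\in W}v_s(\sigma)\big]}.$$
On the disc $|\sigma|\le\sigma_0:=\bar\sigma/\{9(2h+1)\}$, the product is within $e^{1/3}-1<1/2$ of one. So $\psi_t$ is holomorphic there and bounded by 3. Reversing the signs of all the $e_s$ shows that it is odd.

We have $v_s'(0)=e_s^\top\nabla_\theta\log(m_sw_s)$ and $\mathbb E_0e_te_t^\top=I/p$. Therefore
$$p\,\psi_t'(0)=\mathbb E_0\nabla_\theta\log(m_tw_t).$$
The integrand is bounded, so by Lemma 3 this is within $Ce^{-2k}$ of $\pi(\nabla_\theta\log(m_tw_t))$. By Fisher's identity, the latter terms sum over $t$ to $\nabla\ell$.

Choose $c_1$ so that $\sigma_k\le\sigma_0/3$. By Cauchy's estimates, at every $\sigma_i$ the function $\psi_t(\sigma)/\sigma$ is within $4\sigma_0^{-1}9^{-k}$ of its Taylor polynomial of degree $k-1$ in $\sigma^2$. The $\bar\nu_i$ are the Lagrange weights at zero for the nodes $\sigma_i^2$, so they map that polynomial to $\psi_t'(0)$. Lemma 1 also gives $\sum_i|\bar\nu_i|/\sigma_i\le Ck^2$.

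Sum over $t$ and apply Lemma 7 at each $\sigma_i$. With probability at least $1-\delta/M$,
$$\|g-\nabla f\|\le Ck^2\Big(Te^{-k}+\sqrt{T\log(2kM/\delta)/R}\Big).$$
Since $k^2e^{-k}\le Ce^{-k/2}$, this gives the first bound in (11) for large $K$. The proof of Theorem 9(a) used only that bound and (12). The run makes at most $\frac32kNRTM$ simulator calls, which gives the stated cost. □

## 7. Lower Bounds on the Number of Particles

Let the $X_t=U_t$ be independent Bernoulli$(q)$ variables, with $q\in[1/3,2/3]$. Let the observations be binary and all equal to one, with
$$w_t(\theta,x)=\exp\{\theta x-(\theta-a)^2/2-3\},\qquad\Theta=[-2,2].$$
These models satisfy Assumptions 1 and 2 with common constants, and (10) with $\gamma=3/4$ and $\Gamma=1$. We choose $a$ to place $\theta^*$ at $0$ or at $\log2$. All gradients below are evaluated at $\theta^*$, where the true gradient is zero.

**Proposition 11** (Necessary Filter Sizes).

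*(i) If $q=1/2$ and $\theta^*=0$, then $\mathbb E|\nabla\hat\ell_J|^2\ge\frac T{16}\min(1,T/J)$.*

*(ii) If $\theta^*=\log2$, then $|\mathbb E\nabla\hat\ell_J|\ge T/(18J)$.*

*(iii) For any real $\omega_1,\dots,\omega_N$, there is $q$ such that, with $\theta^*=\log2$,*
$$\Big|\sum_{J\le N}\omega_J\,\mathbb E\nabla\hat\ell_J\Big|\ge T(12e)^{-(N+1)}\Big|\sum_{J\le N}\omega_J\Big|.$$

*Proof.* (i) The weights are constant, so the genealogy is independent of the states, and $s_t=X_t-1/2$. Two terminal particles drawn with replacement share their ancestor at time $t$ with probability $1-(1-1/J)^{T-t+1}$. Hence
$$\mathbb E|\nabla\hat\ell_J|^2=\frac14\sum_{d=1}^T\{1-(1-1/J)^d\}\ge\frac18\sum_{d=1}^T\frac dT\min(1,T/J),$$
which gives the claim.

(ii) Let $b(q)=2q/(1+q)$, and let $J\hat q$ be Binomial$(J,q)$. By Lemma 2, $\mathbb E\nabla\hat\ell_J=T\{\mathbb Eb(\hat q)-b(q)\}$. Since $b''\le-1/2$ on $[0,1]$,
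$$b(q)-\mathbb Eb(\hat q)\ge\frac{q(1-q)}{4J}\ge\frac1{18J}.$$

(iii) Each $\mathbb Eb(\hat q)$ is a polynomial in $q$ of degree at most $N$. Let $n=N+1$, and take the $n$th finite difference with step $1/(3n)$ on $[1/3,2/3]$. It annihilates these polynomials. Applied to $b$, it has modulus
$$\frac{2\,n!\,(3n)^{-n}}{\prod_{j=0}^n\{4/3+j/(3n)\}}\ge(6e)^{-n}.$$
An $n$th difference is at most $2^n$ times the supremum of the function, and the claim follows. □

Consider a root mean square gradient error of $O(\sqrt{\epsilon T})$, with $\epsilon$ small. By (i), the single filter analyzed in [20, 21] needs $J\gtrsim T/\epsilon$ to achieve it, even under our assumptions. By (ii), any average of equally sized filters needs $J\gtrsim\sqrt{T/\epsilon}$. By (iii), any model-independent combination with weights summing to one needs a filter of size $\gtrsim\log(T/\epsilon)$.

## 8. Discussion

We have shown that:

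1. Extrapolation gives a nearly unbiased gradient with the four properties requested in [20, Section 8.1]. Its variance is linear in $T$, its cost is linear in the number of particles, each forward pass is unchanged, and it is plug-and-play.
2. A between-filter covariance repairs the AD Hessian, with filter sizes independent of $T$.
3. The cost of Newton's method falls from quadratic to nearly linear in $T$, and damped steps achieve nearly linear cost even without a differentiable simulator.

### 8.1. Obstacles and Limitations

Our mixing and stability assumptions are stronger than those of the earlier convergence theorems, which leave the dependence on $T$ inside model-specific constants. Assumption 1 typically requires a compact state space. Our constants inherit the conservative dependence on $\kappa$ of [8], and we have not tested the method numerically. The convergence theorems still need strong convexity on $\Theta$, although Lemmas 7 and 8 do not.

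### 8.2. Future Work

For fixed linear combinations of filters, the smallest workable filter size lies between the orders $\Lambda$ and $\Lambda^4\log\Lambda$, and the right exponent is open. Extending the analysis to systematic resampling or to unbounded state spaces would require replacements for Lemmas 2 to 4.

## References

[1] G. Cardoso, Y. Janati El Idrissi, S. Le Corff, E. Moulines, and J. Olsson. State and parameter learning with PaRIS particle Gibbs. arXiv:2301.00900, 2023.

[2] J.-F. Chassagneux, L. Szpruch, and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Annals of Applied Probability*, 32, 2022.

[3] H.-D. Dau and N. Chopin. On backward smoothing algorithms. *Annals of Statistics*, 51, 2023.

[4] P. Del Moral, F. Patras, and S. Rubenthaler. Tree based functional expansions for Feynman–Kac particle models. *Annals of Applied Probability*, 19:778–825, 2009.

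[5] A. Doucet, P. E. Jacob, and S. Rubenthaler. Derivative-free estimation of the score vector and observed information matrix with application to state-space models. arXiv:1304.5768, 2013.

[6] E. L. Ionides, C. Bretó, and A. A. King. Inference for nonlinear dynamical systems. *Proceedings of the National Academy of Sciences*, 103, 2006.

[7] P. E. Jacob, F. Lindsten, and T. B. Schön. Smoothing with couplings of conditional particle filters. *Journal of the American Statistical Association*, 115, 2020.

[8] J. Karjalainen, A. Lee, S. S. Singh, and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.

[9] J. Karjalainen, A. Lee, S. S. Singh, and M. Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

[10] T. A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 44, 1982.

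[11] G. H. Low, V. Kliuchnikov, and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.

[12] S. Nowozin. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.

[13] J. Olsson, O. Cappé, R. Douc, and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli*, 14, 2008.

[14] J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: The PaRIS algorithm. *Bernoulli*, 23, 2017.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[16] I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 30, 1986.

[17] G. Poyiadjis, A. Doucet, and S. S. Singh. Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98:65–80, 2011.

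[18] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Mathematical Programming*, 174, 2019.

[19] A. Ścibior and F. Wood. Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314, 2021.

[20] K. Tan. *Differentiable Plug-And-Play Particle Filtering*. Thesis, Department of Statistics, University of Michigan.

[21] K. Tan, A. J. Abkemeier, K. He, G. Hooker, and E. L. Ionides. Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.
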